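# A Nemhauser–Trotter Theorem for Higher-Order Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In higher-order correlation clustering, costs are attached to sets of nodes, and a clustering pays for every set it does not split. Known partial optimality conditions for this NP-hard problem come without a bound on how much they leave undecided. Here, we prove such a bound. For costs $\pm1$ on all $k$-sets, a polynomial-time algorithm finds groups of nodes that no optimal clustering splits or merges. The number of attractive sets not contained in a group is at most $C$ times the minimum number of disagreements, where $C$ is a large constant independent of $k$. For real costs on sets of several sizes between $\ell$ and $k$, with magnitudes within a constant factor of each other for each size, the factor is $O(k/\ell)$, and this dependence is optimal. The bound also holds locally, for every family of disjoint clusters. Our condition is valid on arbitrary graphs, but the bound charges for missing edges and is thus informative only for nearly complete instances.

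## 1 Introduction

We consider the task of partitioning a set of nodes when costs are attached not only to pairs but also to larger sets. Formally:

**Definition 1.** An instance of *higher-order correlation clustering* consists of a set $V$ of $n$ nodes, a non-empty set $L\subseteq\{2,\dots,n\}$ of *orders*, a bound $\lambda_j>0$ for each $j\in L$, and a cost $c_e$ with $|c_e|\le\lambda_e:=\lambda_{|e|}$ for each set in $E:=\{e\subseteq V : |e|\in L\}$. All numbers are rational. A *clustering* is a partition $\Pi$ of $V$. The task is to minimize
$$\phi(\Pi):=\sum_{S\in\Pi}\ \sum_{e\in E,\ e\subseteq S}c_e .$$
We write $\ell:=\min L$, $k:=\max L$ and $\omega:=k/\ell$.

The cubic problem of Stein, Andres and Di Gregorio (2025) is the case $L=\{2,3\}$, with cost $0$ for the pairs and triples absent from their instance. They require clusters to be connected. Splitting a cluster into its components changes no cost, so every optimal solution in their sense is optimal in ours.

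Stein et al. establish conditions under which variables can be fixed, measure their effect in experiments, and ask whether such conditions carry over to higher orders. In this article, we ask how much of an *arbitrary* instance can be decided efficiently. For vertex cover, the answer is the theorem of Nemhauser and Trotter (1975): one maximum flow decides all vertices except at most twice as many as there are in a minimum cover. We prove a counterpart for correlation clustering of every order.

To state it, we make the objective non-negative. Fix a rational $\mu\in(0,1]$. The *attraction* $a_e\ge0$ and the *repulsion* $r_e\ge 0$ of $e\in E$ are defined by
$$r_e-a_e=c_e,\qquad a_e+r_e=\max\{|c_e|,\mu\lambda_e\}.$$
For $F\subseteq E$, we write $a(F)$, $r(F)$ and $\lambda(F)$ for the corresponding sums, and call $\lambda(F)$ the *weight* of $F$.

For a family $\mathcal K$ of disjoint node sets, let $\operatorname{in}(\mathcal K)$ consist of the sets in $E$ contained in a member of $\mathcal K$. Let $\partial\mathcal K$ consist of those that meet a member but are contained in none. Define
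$$D(\mathcal K):=r(\operatorname{in}(\mathcal K))+a(\partial\mathcal K),\qquad U(\mathcal K):=a(E\setminus\operatorname{in}(\mathcal K)).$$
A clustering satisfies $D(\Pi)=\phi(\Pi)+a(E)$, so $D$ and $\phi$ have the same minimizers. We denote the minimum of $D$ over all clusterings by $\mathrm{OPT}$.

If $|c_e|\ge\mu\lambda_e$ for all $e$, then $D(\Pi)$ is the usual weight of disagreements. For costs $\pm1$ and $\lambda_j=\mu=1$, it is their number. A set with $|c_e|<\mu\lambda_e$, such as a missing edge, contributes to $D$ whether or not it is split.

**Theorem 2.** Let $C=2\cdot10^5$. A deterministic algorithm, running in time polynomial in the size of the input even if $k$ is unbounded, computes a family $\mathcal A$ of disjoint node sets, called *atoms*, with these properties:

- **(a)** In every optimal clustering, each atom is contained in a cluster, and no cluster contains two atoms.
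- **(b)** Every family $\mathcal K$ of disjoint node sets satisfies $\lambda(\operatorname{in}(\mathcal K)\setminus\operatorname{in}(\mathcal A))\le C\omega\mu^{-4}D(\mathcal K)$.
- **(c)** $U(\mathcal A)\le C\omega\mu^{-4}\,\mathrm{OPT}$.

For a single order, $\omega=1$, so the factor does not depend on the order. Statement (b) is local: clusters with small $D(\mathcal K)$ are decided almost entirely, however difficult the rest of the instance is. The dependence on $\omega$ cannot be improved.

**Theorem 3.** Let $L=\{\ell,k\}$ with $2\le \ell<k$, and let $\mu=1$.

- **(a)** There is an instance in which every family $\mathcal A$ satisfying Theorem 2(a) has $U(\mathcal A)\ge\omega\,\mathrm{OPT}>0$.
- **(b)** Let $\omega\ge16$. Unless P = NP, no polynomial-time algorithm always finds disjoint sets $\mathcal A$ with $U(\mathcal A)\le\omega\,\mathrm{OPT}/16$ such that *some* optimal clustering splits none of them.

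Theorem 2 also bounds the size of the instance that remains after the atoms are contracted.

**Corollary 4.** Let $L=\{k\}$, $\lambda_k=\mu=1$ and $c_e\in\{-1,1\}$ for all $e$.

- **(a)** The instance can be reduced in polynomial time to a weighted instance with at most $Ck\,\mathrm{OPT}$ nodes.
- **(b)** If some optimal clustering has $p$ clusters, contracting the atoms leaves $N=O\big(k(p+p^{1-1/k}\mathrm{OPT}^{1/k})\big)$ nodes. An optimal clustering is then found in time $3^N$ times a polynomial.

Our contribution is theoretical. We have neither tuned $C$ nor implemented the algorithm.

## 2 Related Work

Higher-order correlation clustering goes back to Kim et al. (2014). Partial optimality conditions are established by Alush and Goldberger (2012) and Lange et al. (2018, 2019) for pairs, and by Stein et al. (2023, 2025) for pairs and triples. Like Stein et al., we use the improving maps of Shekhovtsov (2013).

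The join condition that Stein et al. find effective compares the entire attractive boundary of a set with one minimum cut inside the set. For triple costs $\pm1$, it fails for a cluster of $s$ nodes once more than $\binom{s-1}{2}$ attractive triples leave the cluster. By Theorem 2(b), an otherwise perfect cluster is still decided almost entirely if $o(s^3)$ such triples leave it.

Worst-case guarantees are known for pairs on complete graphs. Cao and Chen (2012) give a kernel with $2\,\mathrm{OPT}$ nodes. Fomin et al. (2014) solve the problem with a prescribed number $p$ of clusters in time $2^{O(\sqrt{p\,\mathrm{OPT}})}$ plus a polynomial.

Closest to our work is the preclustering of Cohen-Addad et al. (2023) and Cao et al. (2024), from which we take the word "atom". For $L=\{2\}$ and costs $\pm1$, it yields statements of the kind of Theorem 2(a) and (c), by removing atypical nodes from an approximate solution. That technique tests each cluster against its own boundary, which does not suffice for a factor independent of the order (Example 9).

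We therefore distribute the boundary among many clusters by a flow, in the spirit of Nemhauser and Trotter (1975) and of the crown reductions of Chor et al. (2004). Our candidate clusters come from a linear program related to those of Li et al. (2018) and Gleich et al. (2018), who obtain approximation ratios $2k$ and $4(k-1)$ for a single order $k$. We round it by the ball carving of Charikar et al. (2017). We know of no earlier worst-case guarantee for partial optimality with costs of order three or more.

## 3 Preliminaries

We use improving maps in their strict form. If every clustering that lacks some property can be mapped to a clustering with smaller objective, then all optimal clusterings have this property.

For $s\ge1$, let
$$g(s):=\sum_{j\in L}\lambda_j\binom sj,\qquad d(s):=\sum_{j\in L}\lambda_j\binom{s-1}{j-1}.$$
Among the sets in $E$ contained in a given $s$-set, $g(s)$ is the total weight, and $d(s)$ is the weight of those containing a given node. Both functions are non-decreasing. For a single node set $K$, we write $\operatorname{in}(K):=\operatorname{in}(\{K\})$ and $r_K(v):=\sum_{v\in e\subseteq K}r_e$.

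**Lemma 5.** The following hold for every $s\ge1$.

1. $\ell\, g(s)\le s\,d(s)\le k\,g(s)$.
2. The subsets of an $s$-set that contain two given nodes have weight at most $k\,d(s)/s$.
3. For $0\le t<s$, we have $d(s-t)\ge(1-kt/s)\,d(s)$ and $g(s-t)\ge(1-kt/s)\,g(s)$. For $0\le t<s/k$, we have $d(s+t)\le d(s)/(1-kt/s)$.
4. If an $s$-set is partitioned into parts of size at most $m\le s$, then at most a fraction $(m/s)^{j-1}$ of its $j$-subsets lie within a part.

*Proof.* Item 1 follows from $s\binom{s-1}{j-1}=j\binom sj$. Item 2 follows from $\binom{s-2}{j-2}=\frac{j-1}{s-1}\binom{s-1}{j-1}$ and $\frac{j-1}{s-1}\le\frac ks$ for $j\le \min\{s,k\}$.

Deleting one node destroys weight at most $k\,d(s)/s$ at any other node, and at most $d(s)\le k\,g(s)/s$ in total. This gives the first two claims of Item 3. The third is the first applied to $s+t$.

For Item 4, draw $j$ nodes without replacement. Given that the earlier ones lie in one part, the next one does so with probability at most $m/s$. ∎

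A set contributes to the degrees of up to $k$ nodes. The next lemma shows that this factor $k$ is not lost when counting nodes of large degree.

**Lemma 6.** Let $K\subseteq V$ with $s=|K|$ and $g(s)>0$, and let $0<\theta\le1$. Let $0\le b_e\le\lambda_e$ for $e\in\operatorname{in}(K)$, with total $W\le\theta^2g(s)/(2\omega)$. Call $v\in K$ *heavy* if $\sum_{v\in e\subseteq K}b_e>\theta d(s)$. Then the number $t$ of heavy nodes satisfies $t\,d(s)\le2W/\theta$.

*Proof.* Write $d=d(s)$. Let $X$ be a set of $t'\ge1$ heavy nodes with $t'-1\le\theta s/k$. By $|e\cap X|\le1+\binom{|e\cap X|}2$ and Lemma 5(2),
$$\theta t'd<\sum_e b_e|e\cap X|\le W+\binom{t'}2\frac{kd}s\le W+\frac{\theta t'd}2 .$$
Hence $t'd<2W/\theta\le\theta g(s)/\omega\le\theta sd/k$. This excludes $t'=\lfloor\theta s/k\rfloor+1$. Thus $t\le\theta s/k$, and the bound applies to the set of all heavy nodes. ∎

## 4 A Partial Optimality Condition

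In this section, we establish a condition that certifies many joins and cuts at once. Every set on the boundary of the atoms must pass its attraction on to nodes of atoms, and no node or atom may receive too much.

**Definition 7.** Let $\mathcal A$ be a family of disjoint node sets, called atoms, with $g(|A|)>0$ for all $A\in\mathcal A$. Consider numbers $f(e,v)\ge0$, for $e\in\partial\mathcal A$ and $v\in e$, that vanish unless $v$ lies in an atom. Put $f(v):=\sum_ef(e,v)$ and $f(X):=\sum_{v\in X}f(v)$. We call $\mathcal A$ a *crown* if $f$ can be chosen such that:

- **(C1)** If $A_0\in\mathcal A\cup\{\emptyset\}$ and $e\in\partial\mathcal A$ meets an atom other than $A_0$, then $\sum_{v\in e\setminus A_0}f(e,v)\ge a_e$.
- **(C2)** $r_A(v)+f(v)\le\mu\, d(|A|)/5$ for all $A\in\mathcal A$ and $v\in A$.
- **(C3)** $r(\operatorname{in}(A))+f(A)\le\mu^2g(|A|)/(20\omega)$ for all $A\in\mathcal A$.

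**Proposition 8.** Every crown satisfies Theorem 2(a).

*Proof.* Let $\Pi$ be a clustering. Firstly, we construct a clustering $\Pi'$. For each atom $A$, choose a cluster $S_A\in\Pi$ that maximizes $|A\cap S_A|$. Put $M_A:=A\cap S_A$ and $X_A:=A\setminus M_A$.

Call $A$ *broken* if $|X_A|>|A|/(4k)$. Order the other atoms by non-increasing $|M_A|$. For such an atom $A$, let $Y_A$ consist of the nodes of $S_A$ that lie in no atom or in $M_{A'}$ for an earlier atom $A'$. Call $A$ *crowded* if $|Y_A|>\mu|A|/(4k)$, and *kept* otherwise.

If $S_{A'}=S_A$ for an earlier $A'$, then $|Y_A|\ge|M_A|>|A|/(4k)$, so $A$ is crowded. Hence distinct kept atoms have distinct clusters $S_A$. Moreover, for a kept atom, $Y_A$ is the set of nodes of $S_A$ outside all atoms.

Let $Z_A:=X_A$ if $A$ is kept, and $Z_A:=A$ otherwise. Call the nodes in these sets *displaced*. To obtain $\Pi'$, remove all displaced nodes from their clusters. Then turn each broken or crowded atom into a cluster, and add $X_A$ to $M_A\cup Y_A$ for each kept atom $A$.

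Secondly, we bound $\phi(\Pi')-\phi(\Pi)$. Sets that meet no atom keep their status. The sets whose status changes are of three types.

1. Sets within an atom $A$ that are split by $\Pi$. Denote their family by $J_A$. Each changes the objective by $c_e\le-\mu\lambda_e+2r_e$.
2. Sets in $\partial\mathcal A$ split by $\Pi'$ but not by $\Pi$. Each changes the objective by $-c_e\le-\mu\lambda_e+2a_e$.
3. Sets in $\partial\mathcal A$ split by $\Pi$ but not by $\Pi'$. Each lies in $A\cup Y_A$ for a kept atom $A$ and meets both $X_A$ and $Y_A$. Denote their family by $H_A$, and let $H_A:=\emptyset$ for other atoms. Each changes the objective by at most $\lambda_e$.

Let $e\subseteq S\in\Pi$ be of Type 2. Let $A_0$ be the kept atom with $S_{A_0}=S$, or $\emptyset$ if there is none. The displaced nodes in $S$ are exactly its nodes in atoms other than $A_0$. Since $\Pi'$ splits $e$, it contains such a node. By (C1), $a_e$ is at most the sum of $f(e,v)$ over displaced nodes $v$. Thus the sets of Type 2 have total attraction at most $\sum_Af(Z_A)$.

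For a crowded atom $A$, let $N_A$ be the family of sets with one node in $Y_A$ and all others in $M_A$. For other atoms, let $N_A:=\emptyset$. These sets are of Type 2. The families $N_A$ are disjoint, because $A$ is the last atom met by any set in $N_A$. Therefore $\phi(\Pi')-\phi(\Pi)\le\sum_A\Delta_A$, where
$$\Delta_A:=-\mu\lambda(J_A)-\mu\lambda(N_A)+2r(J_A)+2f(Z_A)+\lambda(H_A).$$

Thirdly, we bound $\Delta_A$. Write $s=|A|$, $g=g(s)$ and $d=d(s)$. If $A$ is not broken, Lemma 5(3) gives $d(|M_A|+1)\ge\frac34d$.

*Broken atoms.* By Lemma 5(4), the fraction of the weight $g$ not split by $\Pi$ is at most
$$\Big(1-\frac1{4k}\Big)^{\ell-1}\le e^{-1/(8\omega)}\le1-\frac1{9\omega}.$$
By (C3), $\Delta_A\le-\mu g/(9\omega)+\mu^2g/(10\omega)<0$.

*Crowded atoms.* We have
$$\lambda(N_A)=|Y_A|\,d(|M_A|+1)\ge\frac{\mu s}{4k}\cdot\frac34d\ge\frac{3\mu g}{16\omega}.$$
By (C3), $\Delta_A\le-3\mu^2g/(16\omega)+\mu^2g/(10\omega)<0$.

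*Kept atoms.* Let $t=|X_A|$. Counting the sets with one node in $X_A$ and all others in $M_A$ gives $\lambda(J_A)\ge\frac34td$. By Lemma 5(3),
$$\lambda(H_A)\le t\,\big(d(s+|Y_A|)-d\big)\le\mu td/3 .$$
Every set in $J_A$ meets $X_A$, so (C2) gives $r(J_A)+f(X_A)\le\mu td/5$. Hence
$$\Delta_A\le\mu td\Big(-\frac34+\frac25+\frac13\Big)=-\frac{\mu td}{60}.$$

Thus $\phi(\Pi')<\phi(\Pi)$ unless every atom is kept and has $X_A=\emptyset$. In that case, the atoms lie in distinct clusters of $\Pi$. ∎

**Example 9.** Let $L=\{k\}$, $\lambda_k=\mu=1$ and $2\le m\le k/40$. Arrange nodes in $k$ rows and $m$ columns, and extend every row to size $k$ by private nodes. Rows and columns have cost $-1$, and all other $k$-sets have cost $1$.

Splitting a row costs $1$, while $m$ attractive sets leave it. So no row passes a test against its own boundary. Yet $\mathrm{OPT}\le m$, so a guarantee independent of $k$ must certify almost all rows when $m=o(k)$. The rows do form a crown: let each column pass $2/k$ to each of its nodes.

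## 5 Deciding Partial Optimality Efficiently

Next, we compute a crown by one linear program, a greedy procedure and one maximum flow. Each step takes time polynomial in $n$, $|E|$ and the encoding length of the numbers.

### 5.1 Candidate Clusters

The linear program has a variable $x_e\in[0,1]$ for each $e\in E$ and a pseudometric $\rho$ on $V$ with values in $[0,1]$. It minimizes $\sum_e\kappa_e$, where $\kappa_e:=a_ex_e+r_e(1-x_e)$, subject to
$$\rho_{uv}\le x_e\qquad\text{for } u,v\in e,\tag{1}$$
$$x_{e-v+u}\le x_e+\rho_{uv}\qquad\text{for } v\in e,\ u\notin e.\tag{2}$$
Here $e-v+u$ denotes $(e\setminus\{v\})\cup\{u\}$.

We fix an optimal solution and form a partition $\mathcal B$ of $V$ as follows. While nodes remain, choose a remaining node, the *center*, with the largest number of remaining nodes within distance $1/5$. Add to $\mathcal B$ the set of remaining nodes within distance $2/5$ of the center, and remove these nodes.

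### 5.2 Reduction to Maximum Flow

Let $\gamma:=\mu^3/(1200\omega)$. For $B\in\mathcal B$, write $g_B:=g(|B|)$ and $d_B:=d(|B|)$. Call $B$ *admissible* if $g_B>0$ and $r(\operatorname{in}(B))\le\gamma g_B$. In an admissible $B$, *mark* every node $v$ with $r_B(v)>\mu d_B/16$.

Build a network with the following arcs, for all $e\in\partial\mathcal B$, all admissible $B$ and all unmarked $v\in B$.

| Arc | Present if | Capacity |
|---|---|---|
| source $\to e$ | always | $2a_e$ |
| $e\to(e,B)$ | $e\cap B\ne\emptyset$ | $a_e$ |
| $(e,B)\to v$ | $v\in e$ | $\infty$ |
| $v\to B$ | always | $\mu d_B/16$ |
| $B\to$ sink | always | $\gamma g_B$ |

Compute a maximum flow, and let $F_B$ be the flow through $B$. Let $R$ be the set of vertices reachable from the source in the residual network. For each admissible $B\notin R$, output the atom
$$A_B:=\{v\in B: v\text{ is unmarked and } v\notin R\}.$$

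**Proposition 10.** These atoms form a crown $\mathcal A$, and each satisfies
$$|B\setminus A_B|\,d_B\le\big(32\,r(\operatorname{in}(B))+16F_B\big)/\mu .\tag{3}$$

*Proof.* Arcs leaving $R$ are saturated, and arcs entering $R$ carry no flow.

Fix an admissible $B\notin R$, and write $A=A_B$ and $t=|B\setminus A|$. By Lemma 6 with $\theta=\mu/16$, at most $32\,r(\operatorname{in}(B))/(\mu d_B)$ nodes of $B$ are marked. Each node of $B$ in $R$ carries flow $\mu d_B/16$. This proves (3).

It follows that $td_B\le48\gamma g_B/\mu=\mu^2g_B/(25\omega)$, and hence $kt/|B|\le1/25$. By Lemma 5(3), the numbers $|A|$, $g(|A|)$ and $d(|A|)$ are at least $24/25$ times $|B|$, $g_B$ and $d_B$, respectively.

We now define $f$ and verify (C1). If $e\in\partial\mathcal A$ lies within a member of $\mathcal B$, it meets just one atom $A$. We distribute $\lambda_e\ge a_e$ evenly over $e\cap A$, which satisfies (C1).

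Otherwise $e\in\partial\mathcal B$. For $v\in e\cap A_B$, we let $f(e,v)$ be the flow on the arc $(e,B)\to v$. Flow that has left $R$ never returns to $R$, so it passes through a node of an atom. There are two cases.

- If $e\notin R$, then $e$ receives flow $2a_e$. All of it reaches atoms, and each atom gets at most $a_e$. So the atoms other than $A_0$ get at least $a_e$.
- If $e\in R$, let $A_B\ne A_0$ be an atom met by $e$. Then $(e,B)\notin R$, because an arc of infinite capacity leads from it to $A_B$. Hence the arc $e\to(e,B)$ is saturated, and its flow $a_e$ reaches $A_B$.

It remains to verify (C2) and (C3) for $A=A_B$. Sets within $B$ pass at most $td_B\le48\gamma g_B/\mu$ to $A$ in total. By symmetry, all nodes of $A$ receive the same share. Since $g_B\le|B|d_B/2$, this share is at most $\mu d_B/48$. Therefore
$$r_A(v)+f(v)\le\Big(\frac1{16}+\frac1{16}+\frac1{48}\Big)\mu d_B\le\frac{24}{25}\cdot\frac{\mu d_B}5\le\frac{\mu\, d(|A|)}5,$$
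$$r(\operatorname{in}(A))+f(A)\le\frac{50\gamma g_B}\mu=\frac{\mu^2g_B}{24\omega}\le\frac{24}{25}\cdot\frac{\mu^2g_B}{20\omega}\le\frac{\mu^2g(|A|)}{20\omega}.$$
This concludes the proof. ∎

Propositions 8 and 10 establish Theorem 2(a).

## 6 Effectiveness

We now bound what the algorithm leaves undecided. Fix any family $\mathcal K$ of disjoint node sets, and define
$$\eta_e:=\begin{cases}(\kappa_e+r_e)/\mu& \text{if } e\in\operatorname{in}(\mathcal K),\\(\kappa_e+a_e)/\mu& \text{if } e\in\partial\mathcal K,\end{cases}\qquad\eta_K:=\sum_{e:\ |e\setminus K|\le1}\eta_e\quad\text{for }K\in\mathcal K.$$
Since $a_e+r_e\ge\mu\lambda_e$, we have
$$\eta_e\ge\max\{\lambda_ex_e,\ r_e\}\ \text{ for }e\in\operatorname{in}(\mathcal K),\qquad\eta_e\ge\lambda_e(1-x_e)\ \text{ for }e\in\partial\mathcal K.\tag{4}$$

### 6.1 The Candidate Clusters

**Lemma 11.** We have $\sum_{K\in\mathcal K}\eta_K\le4D(\mathcal K)/\mu$.

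*Proof.* We modify the optimal solution of the linear program. Set $x_e=0$ on $\operatorname{in}(\mathcal K)$ and $x_e=1$ on $\partial\mathcal K$. Set $\rho=0$ within each member of $\mathcal K$, and $\rho=1$ between a member and all other nodes. Leave the remaining values unchanged.

The result is a pseudometric and satisfies (1). Constraint (2) is trivial if $x_e=1$ or $\rho_{uv}=1$. Otherwise $e\cup\{u\}$ lies within one member, where all values are $0$, or outside all members, where nothing has changed.

By optimality, the sum of $\kappa_e$ over $\operatorname{in}(\mathcal K)\cup\partial\mathcal K$ is at most $D(\mathcal K)$. Hence $\sum_e\eta_e\le2D(\mathcal K)/\mu$. Finally, each set $e$ satisfies $|e\setminus K|\le1$ for at most two members $K$. ∎

**Lemma 12.** Let $K\in\mathcal K$, $s=|K|$, $g=g(s)>0$ and $d=d(s)$. If $\eta_K\le g/(200\omega)$, then some $B\in\mathcal B$ satisfies
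$$|K\setminus B|\,d\le20\eta_K,\qquad|B\setminus K|\,d\le4\eta_K .$$

*Proof.* Let $K_0$ be the set of nodes $v\in K$ with $\sum_{v\in e\subseteq K}\lambda_ex_e\le d/10$. By (4) and Lemma 6 with $\theta=1/10$, we have $|K\setminus K_0|\,d\le20\eta_K$.

Firstly, $K_0$ has diameter at most $1/5$. Let $u,v\in K_0$ be distinct, and let $u\in e\subseteq K$. If $v\in e$, then $\rho_{uv}\le x_e$. Otherwise, the triangle inequality through a node of $e\setminus\{u\}$ and (1) give $\rho_{uv}\le x_e+x_{e-u+v}$. Summing over $e$ with weights $\lambda_e$ yields $\rho_{uv}d\le2d/10$.

Secondly, let $Y$ be the set of nodes outside $K$ within distance $3/5$ of some node of $K_0$. Let $u\in Y$ and $v\in K_0$ with $\rho_{uv}\le3/5$. By (2) and (4),
$$\sum_{v\in e\subseteq K}\eta_{e-v+u}\ge\sum_{v\in e\subseteq K}\lambda_e\Big(\frac25-x_e\Big)\ge\frac{3d}{10}.$$
These sets have $u$ as their only node outside $K$. Hence $|Y|\,d\le4\eta_K$. By Lemma 5(1), it follows that
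$$|K\setminus K_0|+|Y|\le24\eta_K/d\le0.12\,s/k<|K_0| .$$

Thirdly, let $B$ be the first set of $\mathcal B$ that meets $K_0$. When $B$ is formed, all nodes of $K_0$ remain. By the choice of the center, at least $|K_0|$ nodes lie within distance $1/5$ of it.

Since the center is within distance $2/5$ of a node of $K_0$, all these nodes lie in $K\cup Y$. By the last inequality, one of them lies in $K_0$. So the center is within distance $1/5$ of a node of $K_0$. Consequently $K_0\subseteq B\subseteq K\cup Y$, which proves the claim. ∎

### 6.2 The Atoms

For $K\in\mathcal K$, let $P_K$ be the total flow that the nodes of $K$ receive from sets not contained in $K$. These sets belong to $\partial\mathcal K$, and each emits at most $2a_e$ in total. Thus $\sum_KP_K\le2D(\mathcal K)$. With $h_K:=21\eta_K+P_K$, Lemma 11 gives
$$\sum_{K\in\mathcal K}h_K\le86\,D(\mathcal K)/\mu .\tag{5}$$

**Proposition 13.** Let $K\in\mathcal K$, $s=|K|$, $g=g(s)>0$ and $d=d(s)$. If $h_K\le\mu^3g/(1400\omega)$, then some atom $A$ satisfies $|K\setminus A|\,d\le30h_K/\mu$.

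*Proof.* Lemma 12 applies and yields a set $B$. By Lemma 5(1), $k|K\setminus B|/s\le1/10$ and $k|B\setminus K|/s\le1/50$. By Lemma 5(3),
$$g_B\ge0.9\,g,\qquad0.9\,d\le d_B\le1.25\,d .$$
In particular, $h_K<\gamma g_B$. By (4),
$$r(\operatorname{in}(B))\le r(\operatorname{in}(K))+|B\setminus K|\,d_B\le6\eta_K\le h_K,$$
so $B$ is admissible.

We split the flow through $B$ into three parts.

- The flow through nodes of $B\setminus K$ is at most $|B\setminus K|\,d_B/16\le\eta_K$.
- A set in $\partial\mathcal B$ that lies in $K$ and meets $B$ also meets $K\setminus B$, and it sends at most $a_e$ to $B$. Such sets contribute at most $|K\setminus B|\,d\le20\eta_K$.
- The remaining flow enters nodes of $K$ from sets not contained in $K$, and is at most $P_K$.

Hence $F_B\le h_K<\gamma g_B$. The arc from $B$ to the sink is therefore not saturated, so $B\notin R$ and the atom $A=A_B$ exists. By (3),
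$$|B\setminus A|\,d_B\le(192\eta_K+16h_K)/\mu\le26h_K/\mu .$$
Finally, $|K\setminus A|\,d\le20\eta_K+26h_K/(0.9\mu)\le30h_K/\mu$. ∎

*Proof of Theorem 2(b) and (c).* Let $K\in\mathcal K$. The weight of $\operatorname{in}(K)\setminus\operatorname{in}(\mathcal A)$ is at most $g(|K|)$. It is also at most $|K\setminus A|\,d(|K|)$ for every atom $A$. Whether or not Proposition 13 applies, this weight is thus at most $1400\,\omega\mu^{-3}h_K$. By (5),
$$\lambda(\operatorname{in}(\mathcal K)\setminus\operatorname{in}(\mathcal A))\le120400\,\omega\mu^{-4}D(\mathcal K),$$
which proves (b).

For (c), apply this bound to an optimal clustering $\Pi$, and use
$$U(\mathcal A)\le a(\partial\Pi)+\lambda(\operatorname{in}(\Pi)\setminus\operatorname{in}(\mathcal A)),\qquad a(\partial\Pi)\le\mathrm{OPT}.$$
This concludes the proof. ∎

*Proof of Corollary 4.* Contract every atom to one node, adding the costs of sets that become equal.

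For (a), consider a node of the contracted instance that meets no set of cost $-1$ outside $\operatorname{in}(\mathcal A)$. Making it a cluster of its own never increases the objective, so it can be removed. At most $k\,U(\mathcal A)\le Ck\,\mathrm{OPT}$ nodes remain.

For (b), let $\Pi$ be optimal with $p$ clusters. By Theorem 2(a), there are at most $p$ atoms. Let $n_S$ be the number of nodes of $S\in\Pi$ outside all atoms. Theorem 2(b) gives $\sum_S\binom{n_S}k\le C\,\mathrm{OPT}$. Since $n_S\le k+k\binom{n_S}k^{1/k}$, Hölder's inequality yields
$$\sum_Sn_S\le kp+k\,p^{1-1/k}(C\,\mathrm{OPT})^{1/k}.$$
Dynamic programming over subsets solves the contracted instance in the stated time. ∎

## 7 Lower Bounds

In this section, we prove Theorem 3 and explain why the bound must charge for missing edges.

For $n\ge k$ and $w>0$, let $I(n,w)$ be the instance with
$$\lambda_\ell=1\Big/\binom n\ell,\qquad\lambda_k=w\Big/\binom nk,$$
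in which all $\ell$-sets have cost $-\lambda_\ell$ and all $k$-sets have cost $\lambda_k$. It satisfies $a(E)=1$ and $0<\mathrm{OPT}\le D(\{V\})=w$.

*Proof of Theorem 3(a).* Take $w=1/\omega$. Separating one node from $V$ changes the objective by $(\ell-wk)/n=0$. So some optimal clustering differs from $\{V\}$. By symmetry, any two nodes are separated in some optimal clustering. Hence no atom has two nodes, and $U(\mathcal A)=1\ge\omega\,\mathrm{OPT}$. ∎

For part (b), we break this symmetry by an NP-hard criterion. The last step is the self-reduction argument for selective sets (Selman, 1979).

*Proof of Theorem 3(b).* Suppose such an algorithm exists. Take $w=2/\omega\le1/8$ and $n\ge8k$.

Firstly, we determine the shape of the optimal clusterings of $I(n,w)$. Let $m$ be the largest size of a cluster in any optimal clustering, and let $t=n-m$. The objective is a sum over cluster sizes, so $m$ can be computed by dynamic programming. By Lemma 5(4), $\mathrm{OPT}\ge1-m/n$, and hence $t\le n/8$.

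If $t<n/(2k)$, then by Lemma 5(3), separating a node from a cluster of size $m$ changes the objective by at most
$$\frac\ell n-\frac{wk}n\Big(1-\frac{kt}n\Big)<0 .$$
This contradicts optimality. Thus $n/(2k)\le t\le n/8$, and in particular $t\ge 4$.

Secondly, we perturb the costs. Let $b=\lfloor(n-1)/(2t)\rfloor$, so that $3n/(8t)\le b<k$. Let $H_1,\dots,H_b$ be arbitrary graphs with $2t$ nodes each. Place them disjointly in $V$, avoiding a node $o$, and call the resulting graph on $V$ by $H$.

For $X\subseteq V$, let $\varepsilon(X)$ be the number of edges of $H$ within $X$, and let $\deg(X)$ be the sum of the degrees of its nodes. For each $k$-set $e\ni o$, put
$$q_e:=\varepsilon(e)\Big/\binom{m-3}{k-3}-\deg(e)\Big/\binom{m-2}{k-2},$$
and decrease $c_e$ by $\tau(1+\tau q_e)$. If $o\in M$ and $|M|=m$, then
$$\sum_{o\in e\subseteq M,\ |e|=k}q_e=\varepsilon(M)-\deg(M)=\varepsilon(V\setminus M)-\varepsilon(V).$$

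For a sufficiently small $\tau>0$ of polynomial encoding length, the costs respect their bounds, $\mathrm{OPT}\le w$ still holds, and the objective is ordered lexicographically by powers of $\tau$. An optimal clustering is then optimal for $I(n,w)$, the cluster $M$ of $o$ has size $m$, and $X=V\setminus M$ has the most edges among all $t$-subsets of $V\setminus\{o\}$. So if some $H_i$ has a $t$-clique, then $X$ is a $t$-clique in one of these graphs.

Thirdly, we run the algorithm. Its output satisfies $U(\mathcal A)\le\omega w/16=1/8$. By Lemma 5(4), some $A\in\mathcal A$ has at least $7n/8$ nodes. In the optimal clustering that does not split $A$, we have $A\subseteq M$, so $X\subseteq V\setminus A$.

At most $n/(8t)<b$ of the graphs $H_i$ have $t$ nodes outside $A$. We discard one of the others. If some $H_i$ has a $t$-clique, then so does one of the graphs that remain.

Now take any $k$ Boolean formulas. Choose $n$ polynomially large and reduce $b$ of them to the $t$-clique problem on $2t$ nodes, padding with universal and isolated nodes. By the above, we can discard one formula in polynomial time without changing whether some formula in the list is satisfiable.

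To decide satisfiability, maintain a list of fewer than $k$ formulas. Substitute both values of the next variable in each, and prune the list again. This runs in polynomial time, so P = NP. ∎

**Example 14.** Let $G$ be a cycle on $n$ nodes with one edge of cost $1$ and all other edges of cost $-1$. The minimum number of violated edges is $1$. It is attained by cutting the edge of cost $1$ together with any other edge. So no two nodes are together in all optimal clusterings, and $n-1$ attractive edges stay undecided. On general graphs, a family as in Theorem 2(a) therefore admits no bound in terms of violated edges alone.

## 8 Conclusion

We establish a worst-case guarantee for partial optimality in correlation clustering of every order. On complete instances whose costs of each order have comparable magnitudes, one linear program and one maximum flow leave undecided an attraction of at most $O(k/\ell)$ times the minimum weight of disagreements. The factor depends on the ratio of the largest to the smallest order, not on the order itself, and this dependence is optimal.

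We do not determine the best constant, even for cubic costs, nor the best dependence on $\mu$. It also remains open which classes of incomplete graphs admit a guarantee that does not charge for missing edges.
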